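\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noline,noend,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathsf{Regret}}

\title{A Short Proof of the Regret Bounds for\\ Online Learning in a Creator Economy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform in a creator economy has to learn both how to pay its creators and what to show its users. The main theorem of Zhu, Karimireddy, Jiao and Jordan (2023) states that the regret of this problem is $\Theta(T^{2/3})$ for return-based contracts and $\mathcal{O}(T^{(d+1)/(d+2)})$ for feature-based contracts of dimension $d$, and that the second rate is tight for linear contracts.

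We give a short, self-contained proof. Both upper bounds come from a two-line deterministic fact about a greedy rule, applied once to the recommendations and once to the contracts, together with one maximal inequality. They hold in expectation and with high probability, without the factor $\sqrt{\log T}$ left by the original argument. Both lower bounds come from one construction and one use of the Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

In a \emph{creator economy}, a platform stands between the people who make content and the people who consume it. The contract it offers determines what is made, and its recommendations determine how much revenue the result brings in. \citet{zhu2023} model this as an online learning problem in which the platform chooses a contract and a recommendation policy in every round, and they identify the rate at which its regret grows.

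Their upper bounds use confidence intervals for every round, contract, user and item, and add up the widths of these intervals over time. This gives the stated rates up to a factor $\sqrt{\log T}$. For the lower bounds they appeal to the theory of continuum-armed bandits.

In this paper we prove the theorem directly. Give each option one large fictitious payoff, and always choose the option with the highest average. Suppose that the highest average never falls below $v$. Then every option had an average of at least $v$ when it was last chosen, so it has really paid $v$ per use, apart from its one fictitious payoff. It therefore does not matter how well the bad options are estimated. We only need to know that a good option never looks too bad.

\subsection{Main Results}

A \emph{return-based} contract gives each creator a fixed share of the reward earned by her item. A \emph{feature-based} contract pays her a function of the item itself. The result to be proved is the following.

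\begin{theorem}[Informal; Theorem 1 of \citealp{zhu2023}]\label{thm:main}
Under Lipschitz assumptions, the optimal regret over $T$ rounds is $\Theta(T^{2/3})$ with return-based contracts. It is $\mathcal{O}(T^{(d+1)/(d+2)})$ with a family of feature-based contracts of intrinsic dimension $d$, and this rate cannot be improved for the linear family.
\end{theorem}

The precise statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. Their proofs quote only Hoeffding's lemma and the maximal inequality for nonnegative supermartingales.
\begin{itemize}
\item \textbf{Upper bounds.} One argument covers both kinds of contract, in expectation and with high probability. It has no confidence intervals, no sum of widths, and no union bound over rounds or contracts. This is why no $\log T$ appears.
\item \textbf{Lower bounds.} One argument covers return-based and linear contracts. It uses no finite-armed lower bound, no chain rule for relative entropy, and no Pinsker inequality.
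\end{itemize}
As in the original, Theorem~\ref{thm:main} treats the size of the market as a constant. Remark~\ref{rem:constants} compares the dependence on it.

\subsection{Related Work}

\paragraph{Contract design.}
Online learning of contracts goes back to \citet{ho2016}; see \citet{zhu2022} and \citet{ai2026} for regret bounds against best-responding agents. Our model, assumptions and discretization scale are those of \citet{zhu2023}. Their Section~4 studies a separate model without smoothness, which is not part of Theorem~\ref{thm:main}.

\paragraph{Optimal rates for bandits.}
The usual ways to avoid logarithms are MOSS, whose analysis uses peeling \citep{audibert2009}, and mirror descent with importance weights \citep{audibert2014}. Our rule is instead a form of optimistic initialization \citep{sutton2018,szita2008}, and amounts to a bonus of order $1/n$ after $n$ observations. Such bonuses were studied by \citet{simchi2022}. The closest result is that of \citet{lee2026}, who show that this bonus gives regret $\mathcal{O}(\sqrt{AT})$ for $A$ unstructured arms. For one creator and one user, our upper rates follow from their theorem by discretization. In general, making each contract--policy pair an arm gives a bound exponential in the number of users.

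We avoid this by nesting the rule, using two further known ideas. Bounding the realized loss of a subroutine at its last use, with a guarantee for the best subroutine only, is how \citet{abbasi2020} analyze regret balancing; \citet{cutkosky2020} also select among subroutines by an index. Running one learner for each display slot is due to \citet{radlinski2008}. What we add is the observation that a single last-use inequality, stated for options that are not always available, handles the slots and the contracts alike.

\paragraph{Continuum-armed bandits.}
Hiding a biased coin \citep{auer2002} under one of many bumps is the standard hard instance \citep{kleinberg2004}. The textbook analysis goes through relative entropy and a reduction to finitely many arms \citep[Chapters 2 and 4]{slivkins2019}. We keep the instance, change measure on a bounded number of samples in the manner of \citet{lai1985}, and finish with a standard moment bound on the likelihood ratio.

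\section{Problem Formulation}

\subsection{Notation}
Write $[n]=\{1,\dots,n\}$ and $\mathbb{B}^d=\{x\in[0,1]^d:\|x\|_2\le1\}$. Logarithms are natural.

\subsection{Single-round interaction}
There are $K$ creators and $M$ users. When the platform offers a contract $f$, creator $k$ produces an item $c_k(f)$, a feature vector that depends deterministically on $f$. The platform then shows $S\le K$ distinct items to each user. We record this choice as a matrix $\pi\in\{0,1\}^{M\times K}$ with $S$ ones in each row. If $\pi_{jk}=1$, the platform observes a reward $R(j,c_k(f))\in[0,1]$ with unknown mean $\mu_{jk}(f)$.

The platform keeps a fraction $w(f)\in[0,1]$ of the total reward and pays a further amount $p(f)\in[0,K]$:
\begin{itemize}
\item A return-based contract is a number $\alpha\in[0,1]$, with $w=1-\alpha$ and $p=0$.
\item A feature-based contract is a $[0,1]$-valued function $g$ from a known family $\mathcal{G}$, with $w=1$ and $p=\sum_k g(c_k(g))$. The \emph{linear family} consists of the functions $g_\theta(c)=\theta^\top c$ on $\mathbb{B}^d$, for $\theta\in\mathbb{B}^d$.
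\end{itemize}
In both cases the realized profit is observed, and its mean is the utility
\[
u(f,\pi)=w(f)\sum_{j,k}\pi_{jk}\,\mu_{jk}(f)-p(f).
\]
Put $U(f)=\max_\pi u(f,\pi)$ and $U^\star=\sup_f U(f)$. The maximum over $\pi$ is attained by showing each user her $S$ items of largest mean.

\subsection{Multi-round interaction}
In round $t\in[T]$ the platform chooses $f_t$, sees the items, chooses $\pi_t$, and sees the rewards. Rewards are drawn afresh in each round and may be dependent within a round. The regret is
\[
\Reg(T)=\sum_{t=1}^T\bigl(U^\star-u(f_t,\pi_t)\bigr).
\]

\section{Learning the Contract and the Recommendation Policy}

\subsection{Return-based and feature-based contracts}
The distance between two contracts is $|\alpha-\alpha'|$ or $\|g-g'\|_\infty$. The assumptions of \citet{zhu2023} are as follows.

\begin{assumption}[Return-based contracts]\label{asm:return}
Every $\mu_{jk}(\alpha)$ is $L$-Lipschitz in $\alpha$.
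\end{assumption}

\begin{assumption}[Feature-based contracts]\label{asm:feature}
The maps $c\mapsto\E[R(j,c)]$, $c\mapsto g(c)$ and $g\mapsto c_k(g)$ are Lipschitz with constants $L_1$, $L_2$ and $L_3$, where items carry the Euclidean norm. For every $\epsilon<0.1$, the family $\mathcal{G}$ has an $\epsilon$-net of size at most $\epsilon^{-d(\mathcal{G})}$.
\end{assumption}

We use them only through two consequences. First, $U$ is $\Lambda$-Lipschitz, where
\[
\Lambda=MS(L+1)\qquad\text{or}\qquad\Lambda=MSL_1L_3+K(1+L_2L_3),
\]
respectively. Indeed, for fixed $\pi$, each of the $MS$ reward terms of $u(\cdot,\pi)$ has Lipschitz constant $L+1$ or $L_1L_3$, and each payment $g(c_k(g))$ has constant $1+L_2L_3$. Taking a maximum over $\pi$ preserves the bound.

Second,
\begin{equation}\label{eq:net}
\text{for every $r\ge1$, the contracts have a $(10/r)$-net of size at most $r^d$.}
\end{equation}
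Here $d=1$ for return-based contracts and $d=d(\mathcal{G})$ for feature-based contracts. For the linear family, $d$ may also be taken to be the number of features. To check~\eqref{eq:net}, note that one contract suffices when $r\le10$. When $r>10$, use Assumption~\ref{asm:feature}, or the volume bound $(1+2/\epsilon)^d$ on the size of a maximal $\epsilon$-separated subset of $\mathbb{B}^d$.

\subsection{A greedy algorithm}
A \emph{ledger with credit $h\ge0$} keeps track of a finite set of options. An option that has been chosen $n\ge0$ times, with payoffs adding up to $X$, has
\[
\text{score}=\frac{h+X}{n+1}.
\]
The ledger always chooses an available option of highest score, breaking ties in a fixed order. Algorithm~\ref{alg:greedy} uses one ledger to choose the contract and one to fill each of a user's $S$ slots under that contract.

\begin{algorithm}[!htbp]
\caption{Greedy Choice of Contract and Recommendations}\label{alg:greedy}
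\textbf{Input:} horizon $T$ and confidence level $\delta\in(0,1)$.\\
Take the net~\eqref{eq:net} with $r=T^{1/(d+2)}$, and let $N$ be its size. Set $\rho=\log(2MS^2/\delta)$, $b=\sqrt{\rho T/(8NK)}$ and $B=KMS(b+3)$.\\
Open a ledger over the net with credit $B$. For each $f$ in the net, $j\in[M]$ and $\ell\in[S]$, open a ledger $(f,j,\ell)$ over the $K$ items with credit $b+1$.\\
\textbf{For} $t=1,\dots,T$:\\
\quad Offer the contract $f_t$ chosen by the contract ledger.\\
\quad For each user $j$ and $\ell=1,\dots,S$, let ledger $(f_t,j,\ell)$ fill her slot $\ell$. The available items are those not in her earlier slots.\\
\quad Enter each reward in the ledger that chose the item. Enter $Y_t=K+(\text{realized profit})\ge0$ in the contract ledger.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm:return} or Assumption~\ref{asm:feature}, with $\Lambda$ and $d$ as above, Algorithm~\ref{alg:greedy} satisfies
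\[
\Reg(T)\le\Bigl(10\Lambda+MS\sqrt{2K\log(2MS^2/\delta)}\Bigr)\,T^{\frac{d+1}{d+2}}+3KMS\,T^{\frac{d}{d+2}}
\]
with probability at least $1-\delta$. When $\delta=1/e$, the right-hand side also bounds $\E[\Reg(T)]$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\begin{remark}[Dependence on the size of the market]\label{rem:constants}
Theorems 2 and 3 of \citet{zhu2023} are high-probability bounds for their own algorithms, with an unspecified constant $C$. This constant has to depend on the size of the market (Appendix~\ref{app:constants}). Read in that way, both inequalities hold for Algorithm~\ref{alg:greedy} by Theorem~\ref{thm:upper}.

With an absolute constant, their argument gives the coefficient $M\sqrt{KS\log(KMT/\delta)}$ in place of our square-root term. Algorithm~\ref{alg:greedy} thus saves the $\log T$ but pays a factor $\sqrt S$, because its slots do not share observations. That factor plays no role in Theorem~\ref{thm:main}. Appendix~\ref{app:constants} removes it with a less simple recommendation step, still without any $\log T$.
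\end{remark}

\subsection{Tightness}

\begin{theorem}\label{thm:lower}
Fix $K,M,S,T$ and any algorithm, possibly randomized. For return-based contracts, put $d=1$ and $L=1$. For the linear family on $\mathbb{B}^d$, put $L_1=L_2=L_3=1$. In either case, some instance with these constants has
\[
\E[\Reg(T)]\ge\frac{T^{(d+1)/(d+2)}}{2560\sqrt d}.
\]
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give Theorem~\ref{thm:main}.

\begin{remark}
The contracts here are linear, while the mean rewards are Lipschitz, as Assumption~\ref{asm:feature} allows. The example in Remark~3 of \citet{zhu2023} also makes the mean rewards linear and the creators' response known. With one creator and one user, that example is a linear bandit with a known offset, whose regret is of order $\sqrt T$ up to logarithms \citep{abbasi2011}. So it cannot serve as the hard instance.
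\end{remark}

\section{Discussion and Conclusion}
The two learning problems fit together easily because a ledger asks of one good option the same thing that it delivers: total payoff at least a linear function of the number of uses, less a fixed credit. The recommendation step can therefore be replaced by any routine with such a guarantee, and the guarantee is needed under a single contract. We do not know whether the sharper dependence on $S$ in Appendix~\ref{app:constants} can be obtained from ledgers alone.

\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Abbasi-Yadkori et~al.(2020)]{abbasi2020}
Y.~Abbasi-Yadkori, A.~Pacchiano, and M.~Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.

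\bibitem[Ai et~al.(2026)]{ai2026}
R.~Ai, D.~Simchi-Levi, and H.~Zhong. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.

\bibitem[Audibert and Bubeck(2009)]{audibert2009}
J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Audibert et~al.(2014)]{audibert2014}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1):31--45, 2014.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Cutkosky et~al.(2020)]{cutkosky2020}
A.~Cutkosky, A.~Das, and M.~Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.

\bibitem[Ho et~al.(2016)]{ho2016}
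C.-J. Ho, A.~Slivkins, and J.~W. Vaughan. Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. \emph{Journal of Artificial Intelligence Research}, 55:317--359, 2016.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Howard et~al.(2021)]{howard2021}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49(2):1055--1080, 2021.

\bibitem[Kleinberg(2004)]{kleinberg2004}
R.~Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. In \emph{NeurIPS}, 2004.

\bibitem[Lai and Robbins(1985)]{lai1985}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

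\bibitem[Lee and Oh(2026)]{lee2026}
H.~Lee and M.~Oh. Unified framework of distributional regret in multi-armed bandits and reinforcement learning. arXiv:2605.05102, 2026.

\bibitem[Radlinski et~al.(2008)]{radlinski2008}
F.~Radlinski, R.~Kleinberg, and T.~Joachims. Learning diverse rankings with multi-armed bandits. In \emph{ICML}, 2008.

\bibitem[Simchi-Levi et~al.(2022)]{simchi2022}
D.~Simchi-Levi, Z.~Zheng, and F.~Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969, 2022.

\bibitem[Slivkins(2019)]{slivkins2019}
A.~Slivkins. Introduction to multi-armed bandits. \emph{Foundations and Trends in Machine Learning}, 12(1--2):1--286, 2019.

\bibitem[Sutton and Barto(2018)]{sutton2018}
R.~S. Sutton and A.~G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.

\bibitem[Szita and L\H{o}rincz(2008)]{szita2008}
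I.~Szita and A.~L\H{o}rincz. The many faces of optimism: A unifying approach. In \emph{ICML}, 2008.

\bibitem[Ville(1939)]{ville1939}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Zhu et~al.(2022)]{zhu2022}
B.~Zhu, S.~Bates, Z.~Yang, Y.~Wang, J.~Jiao, and M.~I. Jordan. The sample complexity of online contract design. arXiv:2211.05732, 2022.

\bibitem[Zhu et~al.(2023)]{zhu2023}
B.~Zhu, S.~P. Karimireddy, J.~Jiao, and M.~I. Jordan. Online learning in a creator economy. arXiv:2305.11381, 2023.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}[Last use]\label{lem:last}
A ledger has $A$ options, credit $h$ and nonnegative payoffs. If at each of its first $n$ choices some available option has score at least $v$, then these choices pay at least $nv-Ah$ in total.
\end{lemma}

\begin{proof}
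An option chosen $m\ge1$ times had score $(h+X)/m\ge v$ when it was last chosen, where $X$ is the sum of its first $m-1$ payoffs. So it has paid at least $mv-h$. Add over the options.
\end{proof}

A \emph{noise sequence} records a number in some of the rounds. Whether it does so is decided before the round's rewards are drawn. Conditionally on everything up to that point, the number has mean zero and lies in an interval of length one. Let $D_n$ be the sum of the first $n$ numbers recorded. The following inequality is classical.

\begin{lemma}\label{lem:line}
For a noise sequence and $b,x>0$, we have $\Prob(D_n>b+nx\text{ for some }n)\le e^{-8bx}$.
\end{lemma}

\begin{proof}
Each recorded number $\xi$ satisfies $\E[e^{\lambda\xi}\mid\text{past}]\le e^{\lambda^2/8}$ \citep{hoeffding1963}. Taking $\lambda=8x$ shows that $\exp(8x(D_n-nx))$, with $n$ the number of records so far, is a supermartingale. A nonnegative supermartingale started at $1$ ever exceeds $y$ with probability at most $1/y$ \citep{ville1939}. Take $y=e^{8bx}$.
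\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f^\circ$ maximize $U$ over the net, and write $\mu_{jk}=\mu_{jk}(f^\circ)$. Rank the items of each user $j$ by these means, and let $\mu_{j(\ell)}$ be the $\ell$-th largest. Consider the following $MS^2+1$ noise sequences:
\begin{itemize}
\item for each user $j$, each slot $\ell$ and each item $k$ among her $S$ best, the difference $\mu_{jk}-R(j,c_k(f^\circ))$, recorded whenever ledger $(f^\circ,j,\ell)$ chooses $k$;
\item the profit error $(Y_t-K-u(f_t,\pi_t))/(MS)$, recorded in every round.
\end{itemize}
Let $Z$ be the least $x\ge0$ such that all of them satisfy $D_n\le b+nx$ throughout the run. By Lemma~\ref{lem:line},
\begin{equation}\label{eq:Z}
\Prob(Z>x)\le 2MS^2e^{-8bx}.
\end{equation}
The next two steps hold for every realization of the rewards.

\medskip\noindent\textbf{Slots.}
In ledger $(f^\circ,j,\ell)$, an item $k$ among the user's $S$ best that has been chosen $m$ times has score at least
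\[
\frac{(b+1)+(m\mu_{jk}-b-mZ)}{m+1}\ge\mu_{jk}-Z.
\]
Her earlier slots take only $\ell-1$ items, so one of her $\ell$ best is always available. Hence Lemma~\ref{lem:last} applies with $v=\mu_{j(\ell)}-Z$. Adding over users and slots, the first $n$ uses of $f^\circ$ bring a total reward of at least
\begin{equation}\label{eq:slots}
n\Bigl(\sum_{j\le M,\,\ell\le S}\mu_{j(\ell)}-MSZ\Bigr)-KMS(b+1).
\end{equation}

\medskip\noindent\textbf{Contracts.}
Put $v=K+U(f^\circ)-MSZ$, so that $v\le K+MS\le2KMS$. Multiply~\eqref{eq:slots} by $w(f^\circ)\in[0,1]$ and add $n(K-p(f^\circ))$. This shows that the first $n$ payoffs of $f^\circ$ in the contract ledger add up to at least
\[
nv-KMS(b+1)\ge(n+1)v-B.
\]
So the score of $f^\circ$ never falls below $v$, and Lemma~\ref{lem:last} gives $\sum_tY_t\ge Tv-NB$.

\medskip\noindent\textbf{Regret.}
The last noise sequence gives $\sum_tu(f_t,\pi_t)\ge\sum_tY_t-KT-MS(b+TZ)$. Therefore
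\begin{align*}
\Reg(T)&\le T\bigl(U^\star-U(f^\circ)\bigr)+MSTZ+NB+MS(b+TZ)\\
&\le 10\Lambda T/r+MS\,(2TZ+2NKb+3NK).
\end{align*}
By~\eqref{eq:Z}, $Z\le\rho/(8b)$ with probability at least $1-\delta$. Integrating the tail bound~\eqref{eq:Z}, capped at $1$, gives $\E[Z]\le(1+\log(2MS^2))/(8b)$, which equals $\rho/(8b)$ when $\delta=1/e$. With $\rho/(8b)$ in place of $Z$, the bound above becomes
\[
10\Lambda T/r+MS\sqrt{2K\rho NT}+3KMSN.
\]
Both claims follow from $r=T^{1/(d+2)}$ and $N\le r^d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Suppose first that $K=M=S=1$. Write $x$ for the contract parameter, $\alpha$ or $\theta$.

\medskip\noindent\textbf{Instances.}
Let $n=\lceil4T^{1/(d+2)}\rceil$ and $\epsilon=1/(4n\sqrt d)$. The cube $Q=[0,n\epsilon]^d$ lies in $\{\|x\|_2\le1/4\}$. Cut it into $n^d$ cells of side $\epsilon$ with centers $z_i$, and define
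\[
\varphi_i(x)=\max\Bigl\{0,\,1-\frac{2\|x-z_i\|_\infty}{\epsilon}\Bigr\},
\qquad
W(x)=\frac18\Bigl(1+\sum_i\varphi_i(x)\sigma_i\Bigr),
\]
where the $\sigma_i\in\{-1,1\}$ are independent signs, drawn afresh in each round. At most one $\varphi_i(x)$ is nonzero, so $W\in[0,1/4]$. In instance $0$ all signs are fair. In instance $i\ge1$ the sign $\sigma_i$ has mean $\epsilon$ and the others are fair, so $\E[W]=(1+\epsilon\varphi_i)/8$ is $\frac14$-Lipschitz. The items and rewards are chosen to cancel the payment on $Q$.
\begin{itemize}
\item \emph{Return-based contracts.} Let $c(\alpha)=\alpha$ and $R(c)=W(c)/(1-\min\{c,1/4\})$. The mean reward has Lipschitz constant at most $\frac14\cdot\frac43+\frac14\cdot\frac{16}9<1$.
\item \emph{Linear contracts.} Let $c(g_\theta)=\theta/2$, so that the payment is $2\|c\|_2^2$, and let $R(c)=W(2c)+\min\{2\|c\|_2^2,1/32\}$. Both summands have $\frac12$-Lipschitz means, so $L_1=1$ is valid, as is $L_2=1$. Evaluating $g_\theta-g_{\theta'}$ at the normalized positive or negative part of $\theta-\theta'$ gives $\|g_\theta-g_{\theta'}\|_\infty\ge\|\theta-\theta'\|_2/\sqrt2$, so $L_3=1$ is valid too.
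\end{itemize}
In both cases $R\in[0,1]$, and the utility of $x$ is at most $\E[W(x)]$, with equality on $Q$. Call round $t$ a \emph{visit} to cell $i$ if $\varphi_i(x_t)>0$. In instance $i$, every other round has regret at least $\epsilon/8$.

\medskip\noindent\textbf{Change of measure.}
In instance $0$, some cell $i$ receives at most $T/n^d$ visits in expectation. Let $m=\lfloor2T/n^d\rfloor$, and let $E$ be the event that this cell receives at most $m$ visits. Markov's inequality gives $\Prob_0(E)\ge1/2$. The choice of $n$ gives $m\le T/2$ and $m\epsilon^2\le2T/n^{d+2}\le1/2$.

The sign $\sigma_i$ affects the observations only during visits to cell $i$. Draw its values $s_1,s_2,\dots$ for the successive visits in advance. Whether an $(m+1)$-th visit occurs is decided before $s_{m+1}$ is read, so $E$ depends on this list only through $s_1,\dots,s_m$. All other randomness has the same law in instances $0$ and $i$. Hence $\Prob_i(E)=\E_0[H\mathbf{1}_E]$, where $H=\prod_{a=1}^m(1+\epsilon s_a)$. By Cauchy--Schwarz,
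\[
\frac14\le\Prob_0(E)^2\le\E_0[H\mathbf{1}_E]\;\E_0[1/H]=\frac{\Prob_i(E)}{(1-\epsilon^2)^m}\le2\,\Prob_i(E).
\]
On $E$, at least $T/2$ rounds are not visits to cell $i$. So the expected regret in instance $i$ is at least $\frac18\cdot\frac T2\cdot\frac\epsilon8$. The claim follows from $n\le5T^{1/(d+2)}$.

\medskip\noindent\textbf{Larger markets.}
For return-based contracts, make all creators identical and let all recommendations in a round return the same reward. This multiplies the regret by $MS$. For linear contracts, add users whose rewards are zero and creators who always produce $c=0$. Such an item costs nothing and earns the constant $1/8$ from the original user. The utility is then at most $\E[W(x)]+(S-1)/8$, and this value is attainable on $Q$, so the same argument applies.
\end{proof}

\section{Details for Remark~\ref{rem:constants}}\label{app:constants}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

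\paragraph{The constant in the original bounds.}
Theorems 2 and 3 of \citet{zhu2023} contain the terms $\sqrt{2KMS\log(KMT/\delta)}$ and $\sqrt{KMd(\mathcal{G})\log(KMT/\delta)}$. However, their sums of widths involve $KMN$ estimates and $MST$ observations, so Cauchy--Schwarz gives $M\sqrt{KSNT}$ times the square root of the logarithm. Two examples show that their $C$ cannot be absolute. In each, fix $\delta=1/4$ and a large $T$, and let $M\to\infty$.
\begin{itemize}
\item For their Theorem 2, take $K=S=1$ and all rewards equal to $1$, so that $L=0$. The bonus grows with $M$ and dominates the means, so their algorithm plays each grid point $\alpha$ with frequency roughly proportional to $(1-\alpha)^2$. Its regret is of order $MT$, while the bound is $(C+o(1))MT^{2/3}$.
\item For their Theorem 3, take constant contracts, $K=2$, $S=1$ and fixed items $0$ and $1$, so that $L_2=L_3=0$. Give each user the reward function $c$ or $1-c$ at random. Any algorithm loses at least $M/2$ in the first round with probability at least $1/2$, while the bound is $o(M)$.
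\end{itemize}

\paragraph{Sharing observations between slots.}
To remove the factor $\sqrt S$, we keep the contract ledger and choose items by confidence bounds. These are stitched together from the lines of Lemma~\ref{lem:line}, as in \citet{howard2021}, and they need to be valid only under $f^\circ$.

\begin{proposition}
In the setting of Theorem~\ref{thm:upper}, a variant of Algorithm~\ref{alg:greedy} satisfies, with probability at least $1-\delta$,
\[
\Reg(T)\le\Bigl(10\Lambda+12M\sqrt{KS\log(5KM/\delta)}\Bigr)\,T^{\frac{d+1}{d+2}}+3KM\,T^{\frac d{d+2}}.
\]
\end{proposition}

\begin{proof}
Now set $\rho=\log(5KM/\delta)$ and $\eta=\sqrt{NK\rho/(ST)}$. For integers $i\ge0$, let $x_i=2^i\eta$ and $b_i=(\rho+i)/(8x_i)$, and define $\beta(s)=\min_i(x_i+b_i/s)$. Given $s\ge1$, take the least $i$ with $s\ge b_i/x_i$. Then $\beta(s)\le2x_i$, and each $i\ge1$ arises from fewer than $b_{i-1}/x_{i-1}$ values of $s$. Thus
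\begin{equation}\label{eq:beta}
\sum_{s=1}^m\beta(s)\le2\eta m+4\sum_{i\ge0}b_i\le2\eta m+2\rho/\eta.
\end{equation}
Give the contract ledger credit $B=KM(3+5\rho/\eta)$. Give a contract--user--item triple with $s$ observations the index $q=(\text{sample mean})+\beta(s)$, or $q=1$ if $s=0$. Show each user the $S$ items of highest index under the chosen contract.

Apply Lemma~\ref{lem:line} with every pair $(b_i,x_i)$ to the $2KM$ sequences $\pm(R-\mu_{jk})$ under $f^\circ$, and with $(b_0,x_0)$ to the profit error. All these bounds hold except with probability $(4KM+1)e^{-\rho}\le\delta$. When they do, $\mu_{jk}\le q\le\mu_{jk}+2\beta(s)$ under $f^\circ$ for all $s\ge1$. So the indices of the items shown to user $j$ add up to at least $\sum_{\ell\le S}\mu_{j(\ell)}$. Moreover, by~\eqref{eq:beta}, over the first $m$ displays of an item to that user,
\[
\sum(q-R)=\sum(q-\mu_{jk})+\sum(\mu_{jk}-R)\le(1+4\eta m+4\rho/\eta)+(\eta m+b_0)\le1+5\eta m+5\rho/\eta.
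\]
Hence~\eqref{eq:slots} holds with $5\eta$ in place of $Z$ and $KM(1+5\rho/\eta)$ in place of $KMS(b+1)$. Since $K+MS\le2KM$, the remaining steps of Appendix~\ref{app:upper} give
\[
\Reg(T)\le10\Lambda T/r+5MS\eta T+NB+MS(b_0+\eta T)\le10\Lambda T/r+6MS\eta T+6NKM\rho/\eta+3NKM.
\]
Substitute the values of $\eta$ and $r$, and use $N\le r^d$.
\end{proof}

\end{document}
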